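# On the Continuity of SCC-recursive Semantics in Fuzzy Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

*SCC-recursiveness* builds an argumentation semantics from a base function on strongly connected components (SCCs). Wang and Shen transferred this schema to *fuzzy argumentation frameworks* (FAFs) under the minimum t-norm. There an arbitrarily small change of weights can split an SCC. We ask which SCC-recursive semantics are nevertheless *continuous* in their numerical input, among those that return nonempty sets of conflict-free extensions.

The answer has two parts. First, in the schema of Wang and Shen, continuity forces defence. A continuous semantics that is *ordinal* (independent of the numerical scale) and *hereditary* (it keeps an extension when the defended component shrinks around it) has only admissible extensions. None of the three assumptions can be dropped. For hereditary Lipschitz semantics that need not be ordinal, we determine exactly how far acceptance can exceed defence.

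Second, the obstruction disappears when the defended component is left out of the schema. Every classical semantics defined in that way from a nonempty conflict-free base function, including CF2 and stage2, extends to an ordinal, 1-Lipschitz semantics on FAFs that obeys the corresponding fuzzy schema. The direct fuzzy version of CF2, by contrast, is discontinuous.

## 1 Introduction

Dung's *argumentation frameworks* (AFs) [5] describe a debate by a directed graph of attacks. His semantics rest on *admissibility*: an accepted set must answer every attack on its members. Fuzzy argumentation frameworks [12] attach degrees to arguments and attacks, and accept arguments to a degree.

*SCC-recursiveness* [1] evaluates a framework one SCC at a time. Much of its value lies in the freedom to choose the base function. Semantics such as CF2 [1] and stage2 [6] use this freedom to give up admissibility inside cycles. Wang and Shen [11] developed the schema for FAFs, showed that four admissibility-based semantics fit it, and proposed using it to find new fuzzy semantics.

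Their schema has a feature with no classical counterpart. Whenever degrees are lowered, it deletes the attacks that have become *always tolerable*. The decomposition therefore jumps as the weights vary. Since weights are usually estimates, one would not want the extensions to jump with it. This raises the question of *which SCC-recursive semantics are continuous*.

Our contributions are twofold. Throughout, a semantics returns a nonempty set of conflict-free extensions, and its input includes the defended component whenever the schema has one.

On the restrictive side, we derive admissibility from principles that the non-admissible classical base functions can otherwise meet. A fuzzy set is an extension under some continuous, ordinal, hereditary SCC-recursive semantics if and only if it is admissible (Theorem 2). Two further principles characterize complete extensions in the same way (Theorem 3). Without ordinality there is a sharp trade-off (Theorem 1). Under a hereditary $L$-Lipschitz SCC-recursive semantics with $L\ge1$, an argument defended to degree $d$ is accepted to degree at most
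$$\tfrac{L-1}{2}+\max\{\tfrac12,d\}.$$

On the constructive side, we consider the schema without a defended component, which is the one CF2 and stage2 use. There every classical base function with nonempty, conflict-free values has an ordinal, 1-Lipschitz fuzzy version (Theorem 4).

Section 2 recalls FAFs and the schema. Section 3 introduces the principles and the basic lemmas. Section 4 proves the main results, and Section 5 gives examples. Section 6 discusses related work and concludes.

## 2 Preliminaries

### 2.1 Fuzzy Argumentation Frameworks

A *fuzzy set* over a finite set $Args$ is a map $Args\to[0,1]$. The symbols $\subseteq,\cap,\cup$ denote pointwise $\le,\min,\max$, and we omit zero values when listing a fuzzy set. We write $a*b=\min\{a,b\}$ and $x^+=\max\{x,0\}$. The operation $*$ binds more tightly than $+$ and $-$. An empty minimum equals $1$.

**Definition 1** ([12]). An *FAF* over $Args$ is a pair $\mathcal F=\langle\mathcal A,\mathcal R\rangle$ of *degrees* $\mathcal A:Args\to[0,1]$ and *strengths* $\mathcal R:Args^2\to[0,1]$. We say that $A$ *attacks* $B$ if $\mathcal R_{AB}>0$. The attack is *always tolerable* if
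$$\mathcal A(A)*\mathcal R_{AB}+\mathcal A(B)\le1.$$
An FAF with no such attack is *reduced*.

We identify an AF with an FAF whose degrees are $1$ and whose strengths are $0$ or $1$. For $E\subseteq\mathcal A$, let
$$N_{\mathcal F}(E)(A)=\min\Big\{\mathcal A(A),\ \min_B\big(1-E(B)*\mathcal R_{BA}\big)\Big\},\qquad F_{\mathcal F}=N_{\mathcal F}\circ N_{\mathcal F}.$$
Thus $N_{\mathcal F}(E)$ is what remains of each argument after $E$ weakens it, and $F_{\mathcal F}$ is the characteristic function of weakening defence [12]. We drop subscripts when no confusion arises. The map $N$ reverses inclusion, and $N(X\cup Y)=N(X)\cap N(Y)$.

**Definition 2** ([11, 12]). An *instance* is a pair $I=(\mathcal F,C)$ with $C\subseteq\mathcal A$. A fuzzy set $E$ is *conflict-free* if $E\subseteq N(E)$. A conflict-free $E$ is

- *admissible in $C$* if $E\subseteq C\cap F(E)$;
- *complete in $C$* if $E=C\cap F(E)$;
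- *preferred in $C$* if it is maximal among the sets admissible in $C$.

The *grounded* extension in $C$ is the least fixed point of $X\mapsto C\cap F(X)$.

### 2.2 SCC-recursiveness

**Definition 3** ([11]). For $S\subseteq Args$, the *restricted* and *defended components* are the fuzzy sets over $S$ given by
$$R_{\mathcal F}(S,E)(A)=\min\Big\{\mathcal A(A),\ \min_{B\notin S}\big(1-E(B)*\mathcal R_{BA}\big)\Big\},$$
$$D_{\mathcal F}(S,E)(A)=\min\Big\{R_{\mathcal F}(S,E)(A),\ \min_{B\notin S}\big(1-N(E)(B)*\mathcal R_{BA}\big)\Big\}.$$
For a fuzzy set $\mathcal A'$ over $S$ with $\mathcal A'\subseteq\mathcal A$, the *restriction* $\mathcal F\!\downarrow_{\mathcal A'}$ is the FAF over $S$ with degrees $\mathcal A'$. It keeps those attacks inside $S$ that are not always tolerable for these degrees.

Deleting an always tolerable attack on $A$ changes none of $N$, $R$, $D$, because the term it contributes is at least $\mathcal A(A)$.

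**Definition 4.** A *semantics* $\mathcal{GF}$ assigns to each instance $(\mathcal F,C)$ a nonempty set of conflict-free subsets of $C$, called *extensions*. It is *SCC-recursive* if the following hold.

- **(S1)** $\mathcal{GF}(\mathcal F,C)=\mathcal{GF}(\mathcal F\!\downarrow_{\mathcal A},C)$.
- **(S2)** For reduced $\mathcal F$ and $E\subseteq\mathcal A$, we have $E\in\mathcal{GF}(\mathcal F,C)$ if and only if every SCC $S$ of the attack graph satisfies
$$E|_S\in\mathcal{GF}\big(\mathcal F\!\downarrow_{R_{\mathcal F}(S,E)},\ D_{\mathcal F}(S,E)\cap C\big).$$

Condition (S2) is the schema of [11], and (S1) expresses the convention adopted there that inputs are reduced. On a reduced FAF with one SCC, (S2) imposes nothing. The values of $\mathcal{GF}$ on such FAFs form its *base function*, which may be chosen freely.

By [11, Theorems 1–4], the admissible, complete, preferred and grounded semantics satisfy (S2). They satisfy (S1) because they are defined through $N$.

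## 3 Continuity

### 3.1 Principles

The *entries* of an instance are the values of $\mathcal A$, $\mathcal R$ and $C$. We compare instances over the same $Args$, and also fuzzy sets, in the maximum norm $\|\cdot\|$. We compare sets of extensions by the induced Hausdorff distance $d_H$.

A *rescaling* is an increasing bijection $\varphi$ of $[0,1]$ with $\varphi(1-x)=1-\varphi(x)$. It acts on instances and fuzzy sets entrywise.

**Definition 5.** A semantics $\mathcal{GF}$ is

- *continuous* if $I_k\to I$ implies $d_H(\mathcal{GF}(I_k),\mathcal{GF}(I))\to0$;
- *$L$-Lipschitz* if $d_H(\mathcal{GF}(I),\mathcal{GF}(I'))\le L\|I-I'\|$ always holds, and *nonexpansive* if it is $1$-Lipschitz;
- *ordinal* if $\mathcal{GF}(\varphi I)=\{\varphi E\mid E\in\mathcal{GF}(I)\}$ for every rescaling $\varphi$;
- *hereditary* if $E\in\mathcal{GF}(\mathcal F,C)$ and $E\subseteq C'\subseteq C$ imply $E\in\mathcal{GF}(\mathcal F,C')$.

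Ordinality says that the semantics uses only the structure from which FAFs are defined, namely the order and the complement.

Heredity is Chernoff's condition from choice theory [3]. It holds whenever the base function picks, among the candidates contained in $C$, those undominated for a preference that does not depend on $C$. It passes from the base function to $\mathcal{GF}$ by induction on (S2).

The known semantics satisfy all these principles.

**Proposition 1.** *The admissible, complete, preferred and grounded semantics are ordinal, hereditary and nonexpansive.*

*Proof.* Rescalings commute with $\min$ and $x\mapsto1-x$, and they preserve and reflect the order. This gives ordinality.

Heredity is immediate for the first three semantics. The grounded extension $E$ is the limit of the iterates of $X\mapsto C\cap F(X)$ from $\varnothing$. These iterates do not change when $C$ is replaced by $C'$ with $E\subseteq C'\subseteq C$.

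Let $\|I-I'\|=\delta$, and let primes refer to $I'$. From the formula for $N$,
$$\|N(X)-N'(X')\|\le\max\{\delta,\|X-X'\|\},\tag{1}$$
and the same holds for $F$. Write $X^-=(X-\delta)^+$. For each extension $E$ of $I$ we find an extension of $I'$ within distance $\delta$.

*Admissible.* By (1), $E^-$ is admissible for $I'$.

*Grounded.* By (1), the two sequences of iterates stay within $\delta$ of each other.

*Complete.* Iterate $X\mapsto C'\cap F'(X)$ from $E^-$. The sequence increases. Its terms are conflict-free, since $X\subseteq N'(X)$ implies $F'(X)\subseteq N'(F'(X))$. They stay within $\delta$ of $E$, by (1) and $E=C\cap F(E)$. The limit is complete for $I'$.

*Preferred.* By compactness, some $Y\supseteq E^-$ is preferred for $I'$. We have $Y\subseteq N'(Y)\subseteq N'(E^-)$, so $Y^-\subseteq N(E)$ by (1). Hence $E\subseteq F(E)\subseteq N(Y^-)$. Both $E$ and $Y^-$ are admissible for $I$, so these two inclusions make $E\cup Y^-$ admissible for $I$. Maximality gives $Y^-\subseteq E$, and therefore $\|Y-E\|\le\delta$. ∎

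### 3.2 Basic Theory

For ordinal semantics, continuity already implies a bound that is independent of the size of the framework.

**Lemma 1.** *A continuous ordinal semantics is nonexpansive.*

*Proof.* Let $I_u=(1-u)I+uI'$ for $u\in[0,1]$. The entries of $I_u$, their complements, and the constants $0,\frac12,1$ are finitely many affine functions of $u$. Their slopes are at most $\|I-I'\|$ in absolute value. Cut $[0,1]$ into finitely many intervals such that the order among these functions, including ties, is constant on the interior of each.

Take $u,v$ in one such interior. Let $\varphi$ be the piecewise linear map sending the value of each function at $u$ to its value at $v$. Then $\varphi$ is a rescaling, $\varphi I_u=I_v$, and $\varphi$ moves no point by more than $|u-v|\,\|I-I'\|$. By ordinality,
$$d_H(\mathcal{GF}(I_u),\mathcal{GF}(I_v))\le|u-v|\,\|I-I'\|.$$
Continuity extends this inequality to the endpoints. Summing over the intervals proves the claim. ∎

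The next lemma locates an attacker responsible for a failure of defence.

**Lemma 2.** *Let $E\subseteq C$ be conflict-free, and suppose $E(Z)>d$, where $d=F(C)(Z)$. Then there is an argument $B\ne Z$ with*
$$\mathcal A(B)\ge1-d,\qquad\mathcal R_{BZ}\ge1-d,\qquad\mathcal R_{ZB}\le d,\qquad C(A)*\mathcal R_{AB}\le d\ \text{ for all }A.$$

*Proof.* Since $d<\mathcal A(Z)$, some $B$ satisfies $N(C)(B)*\mathcal R_{BZ}=1-d$. This gives the first, second and fourth conditions. The fourth, with $A=Z$, gives the third because $C(Z)>d$.

If $B=Z$, then $1-d\le\mathcal R_{ZZ}\le d<E(Z)$. Hence $E(Z)*\mathcal R_{ZZ}+E(Z)>1$, which contradicts conflict-freeness. ∎

The schema itself enforces defence for an argument whose outgoing attacks have been deleted.

**Lemma 3.** *Let $\mathcal{GF}$ be SCC-recursive, and suppose that every attack by $Z$ is always tolerable in $\mathcal F$. Then every $E\in\mathcal{GF}(\mathcal F,C)$ and every $B\ne Z$ satisfy*
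$$E(Z)\le1-N(C)(B)*\mathcal R_{BZ}.$$

*Proof.* The set $\{Z\}$ is an SCC of $\mathcal F\!\downarrow_{\mathcal A}$. By (S1) and (S2),
$$E(Z)\le D_{\mathcal F}(\{Z\},E)(Z)\le1-N(E)(B)*\mathcal R_{BZ}.$$
Finally, $E\subseteq C$ gives $N(E)\supseteq N(C)$. ∎

## 4 Characterization of Continuous Semantics

### 4.1 Lipschitz Semantics

We first determine how much defence a Lipschitz bound forces. The idea is that an undefended argument can be cut off from every cycle by changing each entry by at most $\frac12$, without helping its defence.

**Theorem 1.** *Let $L\ge1$.*

1. *If $\mathcal{GF}$ is SCC-recursive and $L$-Lipschitz, then every $E\in\mathcal{GF}(\mathcal F,C)$ and every $Z$ satisfy*
$$E(Z)\le\tfrac{L-1}2+\max\{\tfrac12,F(C)(Z)\}.$$
*If $\mathcal{GF}$ is also hereditary, then $F(C)$ may be replaced by $F(E)$.*
2. *There is a hereditary, $L$-Lipschitz, SCC-recursive semantics with the following property. For every $d\in[0,1]$, some extension $E$ of some instance satisfies*
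$$F(E)(Z)=d,\qquad E(Z)=\min\big\{1,\ \tfrac{L-1}2+\max\{\tfrac12,d\}\big\}.$$

*Proof.* (1) Put $d=F(C)(Z)$. We may assume $E(Z)>d$. Take $B$ from Lemma 2 and let $d'=(d-\frac12)^+$. Define $I'$ by setting
$$\mathcal A'(B)=\mathcal R'_{BZ}=1-d'$$
and replacing every other entry $x$ by $(x-\frac12)^+$. Then $I'$ is an instance, and $\|I-I'\|\le\frac12$.

Every attack by $Z$ is always tolerable in $I'$. For a target other than $B$, both degrees are at most $\frac12$. For the target $B$, we have $\mathcal R'_{ZB}\le d'=1-\mathcal A'(B)$.

Moreover, $C'(A)*\mathcal R'_{AB}\le d'$ for all $A$, so $N'(C')(B)=1-d'$. By Lemma 3, every extension $E'$ of $I'$ has $E'(Z)\le d'$. Therefore $E(Z)\le d'+L/2$, which is the stated bound. In the hereditary case, apply it to $E\in\mathcal{GF}(\mathcal F,E)$.

(2) We relax defence along cycles that are far from being broken. A *route* from $Z$ to $B\ne Z$ is a sequence $Z=A_0,\dots,A_k=B$ of distinct arguments. Given $E$, put $\rho=R_{\mathcal F}(\{A_0,\dots,A_k\},E)$, and give the route the weight
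$$\tfrac12\min_{i<k}\big(\rho(A_i)*\mathcal R_{A_iA_{i+1}}+\rho(A_{i+1})-1\big)^+ .$$
Let $\kappa(Z,B)$ be the largest weight of a route from $Z$ to $B$, and let $\kappa(Z,Z)=0$. Put
$$\alpha(Z,B)=1-N(E)(B)*\mathcal R_{BZ},$$
$$\lambda(Z,B)=(L-1)\kappa(Z,B)+\max\{\kappa(Z,B),\,1-\mathcal R_{BZ}\}.$$
Let $\mathcal{GF}_L(\mathcal F,C)$ consist of the conflict-free $E\subseteq C$ such that
$$E(Z)\le\max\{\alpha(Z,B),\lambda(Z,B)\}\quad\text{for all }Z,B.\tag{2}$$
This set contains $\varnothing$, and $\mathcal{GF}_L$ is hereditary because $C$ occurs only as an upper bound.

*Lipschitz bound.* Let $\|I-I'\|=\delta$ and $E\in\mathcal{GF}_L(I)$, and put $E'=(E-L\delta)^+$. Then $E'\subseteq C'$, and $E'$ is conflict-free because $N'(E')\ge N(E)-\delta$. Since $E'\subseteq E$, each $\rho$, and hence each $\kappa$, drops by at most $\delta$ in passing from $(I,E)$ to $(I',E')$. So $\lambda$ drops by at most $L\delta$. The same is true of $\alpha$, by (1). Thus $E'\in\mathcal{GF}_L(I')$.

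*Condition (S1).* A route with a step that has strength $0$ or is always tolerable has weight $0$. Also, (2) is automatic when the attack from $B$ to $Z$ is always tolerable or absent. Deleting always tolerable attacks therefore changes nothing.

*Condition (S2).* Let $\mathcal F$ be reduced, let $E\subseteq C$, and let $S$ be an SCC. Let $\mathcal F_S$ be the FAF over $S$ with degrees $R_{\mathcal F}(S,E)$ and unchanged strengths. By (S1), we may use it in place of the restriction. We have
$$N_{\mathcal F_S}(E|_S)=N_{\mathcal F}(E)|_S,\qquad R_{\mathcal F_S}(T,E|_S)=R_{\mathcal F}(T,E)\quad(T\subseteq S).$$
So $E$ is conflict-free exactly when each $E|_S$ is conflict-free in $\mathcal F_S$.

For $Z,B\in S$, every route of positive weight stays in $S$. Hence (2) is the same condition in $\mathcal F$ and in $\mathcal F_S$.

For $Z\in S$ and $B\notin S$, either $\mathcal R_{BZ}=0$ or $\kappa(Z,B)=0$. In both cases (2) says $E(Z)\le\alpha(Z,B)$. For conflict-free $E$, these conditions together say $E|_S\subseteq D_{\mathcal F}(S,E)$. This proves (S2).

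*Equality.* Take arguments $Z,A,B$ of degree $1$, with $\mathcal R_{ZA}=\mathcal R_{AB}=1$, $\mathcal R_{BZ}=1-d$ and no other attacks. Let $C=\mathcal A$, and let $E$ give $Z$ the stated degree and vanish elsewhere. Then $\kappa(Z,B)=\frac12$, so (2) holds. Also $F(E)(Z)=d$. ∎

In particular, under a nonexpansive hereditary SCC-recursive semantics, every accepted degree above $\frac12$ is defended. Full acceptance of a wholly undefended argument first becomes possible at $L=2$.

### 4.2 Admissible Semantics

Ordinality removes the remaining slack below $\frac12$.

**Theorem 2.** *Let $\mathcal{GF}$ be continuous, ordinal and SCC-recursive. Then $E\subseteq F_{\mathcal F}(C)$ for every $E\in\mathcal{GF}(\mathcal F,C)$.*

*Consequently, $E$ is an extension of $(\mathcal F,C)$ under some continuous, ordinal, hereditary SCC-recursive semantics if and only if $E$ is admissible in $C$.*

*Proof.* Suppose $E(Z)>d=F(C)(Z)$. By Lemma 1, $\mathcal{GF}$ is nonexpansive, so Theorem 1 gives $d<E(Z)\le\frac12$. Take $B$ from Lemma 2, and choose $\delta$ with $d<\delta<E(Z)$.

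Define $I_1$ by raising $\mathcal A(B)$ and $\mathcal R_{BZ}$ to $1$ and replacing every other entry $x$ by $(x-\delta)^+$. Then $\|I-I_1\|\le\delta$, so some extension $E_1$ of $I_1$ has $E_1(Z)>0$. The instance $I_1$ has the following properties:

- all entries other than the two raised ones are at most $1-\delta$;
- $\mathcal R_{ZB}=0$;
- $C(A)*\mathcal R_{AB}=0$ for all $A$.

Let $\eta=\min\{\delta,E_1(Z)\}$. Let $\psi$ be the continuous map that equals $\frac12$ on $[\eta,1-\eta]$, fixes $0$ and $1$, and is linear on the two remaining intervals. The maps
$$\varphi_k=(1-\tfrac1k)\psi+\tfrac1k\,\mathrm{id}$$
are rescalings. Hence $\varphi_kE_1$ is an extension of $\varphi_kI_1$, and it gives $Z$ a degree of at least $\frac12(1-\frac1k)$. Since $\varphi_kI_1\to\psi I_1$, continuity yields an extension of $\psi I_1$ that is positive at $Z$.

In $\psi I_1$, however, all degrees other than that of $B$ are at most $\frac12$, and $Z$ does not attack $B$. So every attack by $Z$ is always tolerable. Also $N(C)(B)=\mathcal R_{BZ}=1$ in this instance. By Lemma 3, all its extensions vanish at $Z$, a contradiction.

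If $\mathcal{GF}$ is hereditary, then $E\in\mathcal{GF}(\mathcal F,E)$, so $E\subseteq F(E)$ and $E$ is admissible in $C$. Conversely, the admissible semantics has all the listed properties by Proposition 1. ∎

### 4.3 Complete Semantics

To characterize completeness we use two further principles.

- **(U)** On a single argument without a self-attack, $\mathcal{GF}(\mathcal F,C)=\{C\}$.
- **(M)** If $E\in\mathcal{GF}(\mathcal F,C)$, then $E\in\mathcal{GF}(\mathcal F\!\downarrow_{N(E)},C\cap N(E))$.

The first accepts unattacked arguments. The second says that an extension survives the removal of what it defeats.

**Lemma 4.** *If $\mathcal{GF}$ is nonexpansive, SCC-recursive and satisfies (U), then every $E\in\mathcal{GF}(\mathcal F,C)$ contains $C\cap N(\mathcal A)$.*

*Proof.* Fix $Z$, and put
$$c=(C\cap N(\mathcal A))(Z),\qquad\delta=\tfrac12(\mathcal A(Z)-c),\qquad m=c+\delta.$$
Define $I'$ by setting $C'(Z)=m$ and replacing every other entry $x$ by $(x-\delta)^+$. Then $\mathcal A'(Z)=m$ and $\|I-I'\|\le\delta$.

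For every $B$ we have $\mathcal A(B)*\mathcal R_{BZ}\le1-c$, and hence $\mathcal A'(B)*\mathcal R'_{BZ}\le1-m$. So all attacks on $Z$ are always tolerable in $I'$. By (S1), (S2) and (U), every extension of $I'$ gives $Z$ the degree $m$. Therefore $E(Z)\ge m-\delta=c$. ∎

**Theorem 3.** *A fuzzy set $E$ is an extension of $(\mathcal F,C)$ under some continuous, ordinal, hereditary SCC-recursive semantics satisfying (U) and (M) if and only if $E$ is complete in $C$.*

*Proof.* Let $E$ be conflict-free, so that $F(E)\subseteq N(E)$, and put $\mathcal F'=\mathcal F\!\downarrow_{N(E)}$. For $X\subseteq N(E)$ we have $N_{\mathcal F'}(X)=N(E)\cap N(X)$. Hence
$$N_{\mathcal F'}(E)=N(E),\qquad N_{\mathcal F'}(N(E))=F(E).\tag{3}$$

$\Rightarrow$: By Theorem 2, $E\subseteq C\cap F(E)$. By (M) and Lemma 1, we may apply Lemma 4 to $(\mathcal F',C\cap N(E))$. With (3), this gives $E\supseteq C\cap F(E)$.

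$\Leftarrow$: The complete semantics satisfies (U), and it satisfies (M) by (3). Proposition 1 supplies the remaining properties. ∎

**Remark.** Under (U), it makes no difference whether continuity is required on all instances or only on reduced ones. Given $I$, raise all degrees to $1$ and add arguments $P,Q$ of degree $1$, with $C(P)=1$ and $C(Q)=0$. Put
$$\mathcal R_{PQ}=\mathcal R_{QA}=\mathcal R_{AQ}=1,\qquad\mathcal R_{PA}=1-\mathcal A(A)\qquad(A\in Args).$$
This construction preserves distances and produces a reduced instance with SCCs $\{P\}$ and $Args\cup\{Q\}$. By (U) and (S2), its extensions are those of $I$ with $(P,1)$ added.

### 4.4 CF2 and Stage2 Semantics

CF2 and stage2 make no use of the defended component. Accordingly, a *$C$-free* semantics assigns a nonempty set of conflict-free fuzzy sets to each FAF. We call it SCC-recursive if (S1) and (S2) hold with the second coordinate omitted. Continuity, nonexpansiveness and ordinality are defined as before, and Lemma 1 holds with the same proof.

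Let $\beta$ assign a nonempty set of conflict-free sets to each strongly connected AF. It generates a classical semantics $\sigma_\beta$ as follows [1]. On strongly connected AFs, $\sigma_\beta=\beta$, and the empty AF has the empty extension. Otherwise, $X$ is an extension if, for each SCC $S$, the set $X\cap S$ is an extension of the AF induced on the members of $S$ not attacked by $X\setminus S$. Maximal conflict-free sets give CF2, and stage extensions give stage2.

We extend $\sigma_\beta$ first to *three-valued* FAFs, whose entries lie in $\{0,\frac12,1\}$. Write $x\sqsubseteq y$ if $x=\frac12$ or $x=y$, and extend this order entrywise. Both $\min$ and $x\mapsto1-x$ are $\sqsubseteq$-monotone.

For $U\subseteq Args$, let $\mathcal F|_U$ be the induced FAF. For a fuzzy set $X$ over $U$, let $\mathcal F/X$ be the FAF over $W=Args\setminus U$ with degrees $R_{\mathcal F}(W,X)$ and unchanged strengths.

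**Definition 6.** A nonempty set $T$ is a *sharp source* of a three-valued FAF $\mathcal F$ if $\mathcal F|_T$ is a strongly connected AF and $\mathcal A(B)*\mathcal R_{BA}=0$ for all $B\notin T$ and $A\in T$.

A *selector* $s$ picks one member of $\beta(G)$ for each strongly connected AF $G$. We write $s_T$ for $s(\mathcal F|_T)$, viewed as a $\{0,1\}$-valued fuzzy set over $T$. Define
$$\tau_s(\mathcal F)=\begin{cases}s_T\cup\tau_s(\mathcal F/s_T)&\text{if $T$ is a sharp source,}\\[2pt] \min\{\mathcal A,\frac12\}&\text{if there is no sharp source.}\end{cases}$$

A sharp source is an initial SCC of the attack graph on the arguments of positive degree. So two distinct sharp sources are disjoint and do not attack each other. Each remains a sharp source when the other is eliminated, and the two orders of elimination give the same FAF. By induction on $|Args|$, the value $\tau_s(\mathcal F)$ does not depend on the choice of $T$.

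**Lemma 5.** *For three-valued FAFs, the following hold.*

- *(a) $\tau_s(\mathcal F)$ is conflict-free.*
- *(b) If $\mathcal F'\sqsubseteq\mathcal F$, then $\tau_s(\mathcal F')\sqsubseteq\tau_s(\mathcal F)$.*
- *(c) Deleting always tolerable attacks does not change $\tau_s(\mathcal F)$.*
- *(d) If no argument outside $U$ attacks $U$, and $X=\tau_s(\mathcal F|_U)$, then $\tau_s(\mathcal F)=X\cup\tau_s(\mathcal F/X)$.*

*Proof.* Each part is proved by induction on $|Args|$.

(a) Every subset of $\mathcal A$ bounded by $\frac12$ is conflict-free. If $T$ is a sharp source, then $s_T$ is conflict-free and no outside argument of positive degree attacks it. Its own attacks are accounted for by the degrees of $\mathcal F/s_T$.

(b) A sharp source $T$ of $\mathcal F'$ is a sharp source of $\mathcal F$ with the same induced AF, and $\mathcal F'/s_T\sqsubseteq\mathcal F/s_T$. If $\mathcal F'$ has no sharp source, then $\tau_s(\mathcal F')$ equals $\frac12$ except where $\mathcal A'$ vanishes. There $\mathcal A$ and $\tau_s(\mathcal F)$ vanish too.

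(c) An always tolerable attack on an argument of degree $1$ comes from an argument of degree $0$. Thus deletion changes neither the sharp sources nor their induced AFs. It does not change the degrees of $\mathcal F/s_T$ either, and a tolerable attack stays tolerable when degrees drop.

(d) Every sharp source lies in $U$ or in $W=Args\setminus U$. Those in $U$ are exactly the sharp sources of $\mathcal F|_U$. If there is one, eliminate it and apply the induction hypothesis.

Otherwise $X=\min\{\mathcal A,\frac12\}$ on $U$. We claim that $\mathcal F$ and $\mathcal F/X$ have the same sharp sources. Indeed, an argument of degree $1$ in $W$ keeps that degree in $\mathcal F/X$ exactly when no argument of positive degree in $U$ attacks it. Moreover, no positive degree drops to $0$, because $X\le\frac12$. These two facts prove the claim.

If there is a sharp source $T\subseteq W$, eliminating it leaves $\mathcal F|_U$ unchanged, and $(\mathcal F/s_T)/X=(\mathcal F/X)/s_T$. The induction hypothesis applies. If there is none, both sides of (d) equal $\min\{\mathcal A,\frac12\}$. ∎

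We now pass to arbitrary weights. For $0\le t<\frac12$, let
$$\pi_t(x)=\begin{cases}0&\text{if }x<\frac12-t,\\ 1&\text{if }x>\frac12+t,\\ \frac12&\text{otherwise.}\end{cases}$$
Each $\pi_t$ commutes with $\min$ and $x\mapsto1-x$. Moreover, $x\le y$ if and only if $\pi_tx\le\pi_ty$ for all $t$.

**Lemma 6.** *For every FAF $\mathcal F$ there is a unique fuzzy set $f_s(\mathcal F)$ with*
$$\pi_tf_s(\mathcal F)=\tau_s(\pi_t\mathcal F)\quad\text{for all }t.$$
*The map $f_s$ is ordinal and nonexpansive, and it satisfies (a), (c) and (d) of Lemma 5 on all FAFs.*

*Proof.* The map $t\mapsto\pi_t\mathcal F$ is a right-continuous step function that decreases in $\sqsubseteq$. Fix $A$. By Lemma 5(b), there is $m\in[0,\frac12]$ such that $\tau_s(\pi_t\mathcal F)(A)$ is constantly $0$ or constantly $1$ for $t<m$, and equals $\frac12$ for $t\ge m$. Set $f_s(\mathcal F)(A)=\frac12-m$ or $\frac12+m$ accordingly.

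Uniqueness and properties (a), (c), (d) follow from the stated properties of $\pi_t$. For a rescaling $\varphi$, we have $\pi_t\circ\varphi=\pi_{t'}$, where $\frac12+t'=\varphi^{-1}(\frac12+t)$. This gives ordinality.

Let $\|\mathcal F-\mathcal F'\|\le\delta$, and put $y=f_s(\mathcal F)(A)$ and $y'=f_s(\mathcal F')(A)$. By symmetry, assume $|y-\frac12|\ge|y'-\frac12|$. If $|y-\frac12|\le\delta$, then $|y-y'|\le2\delta$.

Otherwise, note that $\pi_{t+\delta}\mathcal F\sqsubseteq\pi_t\mathcal F'$ whenever $t+\delta<\frac12$. Hence $\pi_{t+\delta}y\sqsubseteq\pi_ty'$ by Lemma 5(b). So $y'$ lies on the same side of $\frac12$ as $y$, and $|y'-\frac12|\ge|y-\frac12|-\delta$. Thus $|y-y'|\le\delta$.

It follows that $f_s$ is continuous, and Lemma 1 makes it nonexpansive. ∎

**Theorem 4.** *Let $\beta$ assign a nonempty set of conflict-free sets to each strongly connected AF, and put*
$$\hat\beta(\mathcal F)=\{f_s(\mathcal F)\mid s\text{ is a selector}\}.$$
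*Then $\hat\beta$ is an ordinal, nonexpansive, SCC-recursive $C$-free semantics. It gives each FAF finitely many extensions, and it agrees with $\sigma_\beta$ on AFs.*

*If $\beta$ returns only maximal conflict-free sets, as for CF2 and stage2, then every extension of an FAF without self-attacks is a maximal conflict-free fuzzy set.*

*Proof.* Lemma 6 gives conflict-freeness, ordinality, nonexpansiveness and (S1). The value $f_s(\mathcal F)$ depends only on the choices of $s$ at AFs whose arguments lie in $Args$. So $\hat\beta(\mathcal F)$ is finite.

For (S2), let $S$ be an SCC and let $U$ be the union of its proper ancestors. Apply (d) to $U\cup S$ in $\mathcal F$, and then to $U$ in $\mathcal F|_{U\cup S}$. Together with (c), this shows that $E=f_s(\mathcal F)$ satisfies
$$E|_S=f_s\big(\mathcal F\!\downarrow_{R_{\mathcal F}(S,E)}\big).\tag{4}$$
Conversely, suppose that $E$ satisfies (4) for every $S$, with a selector depending on $S$. Since SCCs are disjoint, one selector $s$ agrees with each of these on the AFs inside the corresponding SCC. The equations (4) determine $E$ along the order of the SCCs, so $E=f_s(\mathcal F)$.

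On an AF we have $f_s=\tau_s$. A strongly connected AF is its own sharp source, so $\hat\beta=\beta$ there. Arguments of degree $0$ receive the value $0$ and have no effect on $\tau_s$ elsewhere. Thus (S2) specializes to the recursion defining $\sigma_\beta$, and agreement on all AFs follows by induction.

For maximality, it suffices to treat each $\pi_t\mathcal F$ separately. So let $\mathcal F$ be three-valued without self-attacks, and let $Y\supseteq\tau_s(\mathcal F)$ be three-valued and conflict-free.

If $T$ is a sharp source, each member of $T$ outside $s_T$ attacks, or is attacked by, a member of $s_T$ with strength $1$. Hence $Y|_T=s_T$. The rest of $Y$ is conflict-free in $\mathcal F/s_T$, and we use induction.

If there is no sharp source, every argument $A$ of degree $1$ has an attacker $B$ of positive degree. Then $Y(B)\ge\frac12$, which forces $Y(A)\le\frac12$. Thus $Y=\min\{\mathcal A,\frac12\}=\tau_s(\mathcal F)$. ∎

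### 4.5 Independence of the Assumptions

Theorem 4 shows that the defended component is essential to Theorem 2. The following proposition shows the same for the three principles and for the deletion of always tolerable attacks.

**Proposition 2.** *Each of the following classes contains a semantics with a non-admissible extension:*

1. *ordinal hereditary SCC-recursive semantics;*
2. *nonexpansive hereditary SCC-recursive semantics;*
3. *nonexpansive ordinal SCC-recursive semantics;*
4. *nonexpansive ordinal hereditary semantics obeying the variant of (S1) and (S2) that deletes only attacks with an endpoint of degree $0$.*

*Proof.* In each case we use the AF $Z\to A\to B\to Z$ with $C=\mathcal A$. No fuzzy set that is positive at exactly one of its arguments is admissible.

(1) Let the base function return the maximal conflict-free subsets of $C$. It is ordinal and hereditary, and both properties pass through the recursion. It returns $\{(Z,1)\}$.

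(2) The semantics $\mathcal{GF}_1$ from Theorem 1 returns $\{(Z,\frac12)\}$.

(3) Fix a selector that picks maximal conflict-free sets. Repeat the construction of Section 4.4 for three-valued instances $I$, with three changes:

- a sharp source $T$ must also satisfy $C=1$ on $T$;
- $I/X=(\mathcal F/X,\ C\cap D_{\mathcal F}(W,X))$;
- if there is no sharp source, $\tau_s(I)=h(I)$.

Here $h(I)$ is the greatest $Y\subseteq C$ with $Y\le\frac12$ and $Y\subseteq F(Y)$. Call such sets $Y$ *self-defending*. The set $h(I)$ is the limit of the decreasing iteration of $Y\mapsto\min\{\frac12,C,F(Y)\}$ from the constant $\frac12$. So it is $\{0,\frac12\}$-valued, $\sqsubseteq$-monotone in $I$, and unaffected by always tolerable attacks.

Clearly $\tau_s(I)\subseteq C$. The proof of Lemma 5 needs changes at three points.

*First*, part (b) requires that $\tau_s(I)$ vanish wherever $h(I)$ does. Let $T$ be a sharp source, and let $Y$ equal $\frac12$ on $T$ and $h(I/s_T)$ elsewhere. By induction, it suffices to show that $Y$ is self-defending in $I$. That is, if $Y(Z')>0$ and $\mathcal A(B')=\mathcal R_{B'Z'}=1$, some argument on which $Y$ is positive must attack $B'$.

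If $B'\in T$, then $T$ attacks $B'$. Otherwise $T=\{B'\}$ would have no internal attack, and the defended component would force $Y(Z')=0$. If $B'\notin T$, then $Z'\notin T$. Either $s_T$ attacks $B'$, or $B'$ keeps degree $1$ in $I/s_T$ and is attacked by an argument on which $h(I/s_T)$ is positive.

*Second*, in part (d) the set $X=h(I|_U)$ may vanish at arguments of positive degree. However, $X\le\frac12$, so $N(X)$ is positive wherever $\mathcal A$ is. Hence an argument of $W$ with $C=1$ keeps $C=1$ in $I/X$ exactly when no argument of positive degree in $U$ attacks it. So $I$ and $I/X$ again have the same sharp sources.

*Third*, the last step of (d) requires $h(I)=X\cup h(I/X)$. A set $Y$ is self-defending in $I$ exactly when $Y|_U$ is self-defending in $I|_U$ and $Y|_W$ is self-defending in $I/(Y|_U)$. Since $X$ itself is self-defending in $I$, we get $h(I)|_U=X$, and the identity follows.

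The proofs of Lemma 6 and of (4) now give a single-valued semantics that is nonexpansive, ordinal and SCC-recursive. On the three-cycle it accepts exactly one argument, to degree $1$.

(4) Give a route the least of $\frac12$ and the degrees and strengths along it. Let $\mu(Z',B')$ be the largest such value over routes from $Z'$ to $B'$, and let $\mu(Z',Z')=0$. Take as extensions all $E\subseteq C$ with $E\le\frac12$ that satisfy (2) with $\mu$ in place of $\lambda$.

This semantics is ordinal and hereditary. It is nonexpansive via $E\mapsto(E-\delta)^+$. Routes through an argument of degree $0$ have value $0$, and attacks with an endpoint of degree $0$ impose no condition. This gives the variant of (S1).

Since $E\le\frac12$, passing to $R_{\mathcal F}(S,E)$ does not change $\min\{\mathcal A,\frac12\}$. So $\mu$ is unchanged within an SCC, and it vanishes when $B'$ attacks $Z'$ from another SCC. The variant of (S2) follows as in Theorem 1. The semantics returns $\{(Z,\frac12)\}$. ∎

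## 5 Illustrating Examples

**Example 1.** Consider the cycle $Z\to A\to B\to Z$ with strengths $1$, and let
$$\mathcal A(Z)=\mathcal A(A)=x,\qquad\mathcal A(B)=1,\qquad C=\{(Z,x)\}.$$
For $x>\frac12$, the FAF is reduced and strongly connected. A base function that picks maximal conflict-free subsets of $C$ returns $\{(Z,x)\}$.

At $x=\frac12$, the attack $Z\to A$ is deleted and the chain $A\to B\to Z$ remains. Since $C(A)=0$, nothing weakens $B$, so every SCC-recursive semantics gives $Z$ the degree $0$. The degree of $Z$ therefore jumps from just above $\frac12$ to $0$.

All the instances with $\frac12<x<1$ are rescalings of one another. For this reason an ordinal semantics cannot spread the jump over an interval.

**Example 2.** Let $A$ and $B$ have degree $1$, with $\mathcal R_{AB}=1$ and $\mathcal R_{BA}=r$.

The direct fuzzy version of CF2 takes the maximal conflict-free fuzzy sets as its $C$-free base function. It returns $\{(B,1)\}$ for every $r>0$, but only $\{(A,1)\}$ for $r=0$. An arbitrarily weak counterattack thus allows the verdict to be reversed.

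Now apply Theorem 4 to CF2. If $r\le\frac12$, then $\{A\}$ is a sharp source of $\pi_t\mathcal F$ for $t<\frac12-r$, and there is no sharp source at the remaining levels. The only extension is
$$\{(A,1-r),(B,r)\}.$$
If $r>\frac12$, then $\{A,B\}$ is a sharp source for $t<r-\frac12$. The extensions are
$$\{(A,1-r),(B,r)\}\quad\text{and}\quad\{(A,r),(B,1-r)\}.$$
They branch continuously at $r=\frac12$ and reach the two classical CF2 extensions at $r=1$.

## 6 Discussion and Conclusion

The closest work is that of Wang and Shen [11], from which we take the schema and the SCC-recursiveness of the four semantics of Wu et al. [12]. That work checks given semantics against the schema. Our results concern all semantics that the schema can generate, and they address its proposal to construct new ones. To our knowledge, continuity of SCC-recursive extension semantics has not been studied before.

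Firstly, the classical schema of Baroni, Giacomin and Guida [1] has produced several non-admissible semantics, including CF2, stage2 [6] and SCF2 [4]. Heredity alone does not prevent this, as the base function of maximal conflict-free subsets of $C$ shows. Theorem 2 depends on the quantitative setting, and specifically on the deletion rule of [11].

Secondly, two of our principles have precedents. Heredity is Chernoff's condition [3]. Kampik and Nieves [7] study consistency conditions from economics in argumentation, with respect to expansions of the framework. Principle (M) is related to the reduct and the modularization property of Baumann, Brewka and Ulbricht [2].

Thirdly, Lipschitz conditions are familiar for gradual semantics, where Potyka [10] imposes them on update functions to obtain convergence. Here they constrain the map from frameworks to sets of extensions, and their consequence is defence.

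Finally, some of our tools come from many-valued logic and aggregation theory. The order $\sqsubseteq$ and the passage from monotone three-valued functions to fuzzy ones in Lemma 6 follow the theory of regular ternary functions, due to Kleene and Mukaidono [9]. Lemma 1 is a set-valued relative of the known rigidity of continuous order-invariant aggregation functions [8].

We have shown that, in the fuzzy schema, the admissible semantics is the greatest continuous, ordinal and hereditary one. We also found the exact amount of non-admissibility that a hereditary Lipschitz semantics can allow. Once the defended component is dropped, CF2 and stage2 have nonexpansive fuzzy versions.

Two questions remain open. Without heredity, Theorem 2 and Proposition 2 give a necessary condition and an example, but no exact description of the possible extensions. Also, our proofs use the minimum t-norm throughout, and we do not know the corresponding trade-off for other t-norms.

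## References

[1] P. Baroni, M. Giacomin and G. Guida. SCC-recursiveness: a general schema for argumentation semantics. *Artificial Intelligence* 168 (2005), 162–210.

[2] R. Baumann, G. Brewka and M. Ulbricht. Comparing weak admissibility semantics to their Dung-style counterparts: reduct, modularization, and strong equivalence in abstract argumentation. In *Proc. KR*, 2020.

[3] H. Chernoff. Rational selection of decision functions. *Econometrica* 22 (1954), 422–443.

[4] M. Cramer and L. van der Torre. SCF2 – an argumentation semantics for rational human judgments on argument acceptability. arXiv:1908.08406.

[5] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77 (1995), 321–357.

[6] W. Dvořák and S. A. Gaggl. Stage semantics and the SCC-recursive schema for argumentation semantics. *Journal of Logic and Computation* 26 (2016).

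[7] T. Kampik and J. C. Nieves. Abstract argumentation and the rational man. arXiv:1911.13024.

[8] J.-L. Marichal and R. Mesiar. Meaningful aggregation functions mapping ordinal scales into an ordinal scale: a state of the art. *Aequationes Mathematicae* 77 (2009).

[9] M. Mukaidono. Regular ternary logic functions: ternary logic functions suitable for treating ambiguity. *IEEE Transactions on Computers* C-35 (1986), 179–183.

[10] N. Potyka. Extending modular semantics for bipolar weighted argumentation. arXiv:1809.07133.

[11] Z. Wang and Y. Shen. On SCC-recursiveness in quantitative argumentation. arXiv:2006.08880.

[12] J. Wu, H. Li, N. Oren and T. J. Norman. Gödel fuzzy argumentation frameworks. In *Proc. COMMA*, IOS Press, 2016.
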